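\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On optimal tests for random number generators with weak defects and long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Against each fixed stationary ergodic source, a randomness test based on a universal code is known to have the same p-value exponent as the Neyman--Pearson test. We solve the uniform version of this problem, in which the entropy of the source may approach its maximum and its memory $k$ may grow with the sample size $n$. We construct one universal code with the following property: if the Neyman--Pearson p-value is $e^{-\ell}$, then the exponent of the p-value of the code is, to first order, at least
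$\ell-2^{k-1}\ln(1+\ell/2^{k-1})-\ln k$.
This holds for all stationary Markov sources with $k^22^k=o(n)$, for stationary sources close to them, and for weakly biased Markov sources of any order. We show that no test can reduce either of the two losses.
\end{abstract}

\textbf{keywords:} randomness testing, random number generators, p-value, universal code, Shannon entropy, Markov source.

\section{Introduction}

A random number generator (RNG) should produce independent fair bits, and in practice this requirement is checked by statistical tests \cite{NIST}. Tests can be compared by the speed at which their p-values decrease when the generator is defective. Ryabko \cite{R0,R1} showed that for a stationary ergodic source $\nu$ with entropy $h(\nu)$ (in nats), with probability 1,
\begin{equation}\label{old}
\lim_{n\to\infty}-\frac1n\ln\pi(x_1\dots x_n)=\ln2-h(\nu).
\end{equation}
Here $\pi$ is the p-value either of the Neyman--Pearson ($NP$) test, which knows $\nu$, or of the test of \cite{RM,RA} based on any universal code. This suggests that $\ln(1/\alpha)/(\ln2-h(\nu))$ letters are needed at level $\alpha$.

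In (\ref{old}) the source is fixed and the error is $o(n)$. For a good generator, however, $\ell=n(\ln2-h(\nu))$ is a tiny fraction of $n$, and the defect may be visible only in long words. The usual codes for memory $k$ have redundancy about $2^{k-1}\ln(n/2^k)$ \cite{Kr}, so their redundancy bounds guarantee nothing until $\ell$ exceeds this value.

Here the source is allowed to depend on $n$. We find that the exponent $\ell$ must then be replaced by
\begin{equation}\label{F}
F_d(\ell)=\ell-\frac d2\ln\Big(1+\frac{2\ell}d\Big),\qquad d=2^k,
\end{equation}
and that ignorance of $k$ costs a further $\ln k$. A single universal code attains this bound, and it also satisfies (\ref{old}). For Markov sources with $k^22^k=o(n)$ no mixing condition and no restriction on the transition probabilities are needed. In this range the first-order optimality expressed by (\ref{old}) holds uniformly if and only if $\ell/2^k\to\infty$. The test already detects a defect when $\ell$ is of order $\sqrt{2^k\ln k}$.

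Let us describe the closest earlier work. Tests based on compression were compared further in \cite{R24} by means of Hausdorff dimension, and word lengths growing with $n$ were recommended there. A p-value is a normalised rank, so the results on one-to-one codes \cite{KS,IK} give logarithmic corrections to (\ref{old}) for parametric families of fixed dimension. The comparison of tests along alternatives that approach the null hypothesis slowly is due to Kallenberg \cite{Ka}; adaptive tests that are optimal in this sense for independent observations were found in \cite{IL}. For independent observations on a growing alphabet, chi-square and collision tests are studied in \cite{Er,Pa,DGPP}, and sharp constants for the two extreme ranges of sample size are given in \cite{HM,GP}. For dependent data, \cite{WK} bounds the sample size for testing a Markov chain, in a different distance and without sharp constants, and \cite{Sa} finds the limiting power of some tests from \cite{NIST} against close Markov alternatives. To our knowledge, the optimal exponent for sources of unknown growing memory has not been found before.

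Several of our tools are classical. The function (\ref{F}) is the Chernoff exponent of the chi-square distribution. Random priors for lower bounds, and a price of adaptation of this type, come from Gaussian testing theory \cite{IS,Sp}. We also use Robbins' method of mixtures \cite{Ro} and the mixture over memories of the twice-universal code \cite{R84}. The main difficulty in our setting is that the number of visits to a context depends on the data and on the unknown source.

Section~\ref{s2} gives the definitions. Section~\ref{s3} contains bounds valid for every test, and Section~\ref{s4} describes a test that attains them. All proofs are collected in the appendix.

\section{Definitions}\label{s2}

\subsubsection{Sources}
We write bits as $\pm1$, so that $x=x_1\dots x_n\in\{-1,1\}^n$. The hypothesis $H_0$ says that $x$ has the uniform distribution $\mu$. All sources are stationary, but they need not be ergodic. Let $h_k(\nu)$ be the conditional entropy of a letter given the $k$ preceding ones, and let $h(\nu)=\lim_k h_k(\nu)$. Put
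\[
D(\nu)=\ln2-h(\nu),\qquad \Lambda(x)=\ln\big(2^n\nu(x)\big).
\]
For a memory $k$ we always write
\[
d=2^k,\qquad \kappa=k+1,\qquad \bar N=(n-k)/d .
\]
The context at time $t$ is $u_t=x_{t-k}\dots x_{t-1}$. Sums and products over $t$ run over $k<t\le n$, and $N_u$ is the number of such $t$ with $u_t=u$.

A Markov source of order $k$ has transition probabilities $(1+b_{u_t}x_t)/2$, where $b_u\in[-1,1]$. Put $\beta=\max_u|b_u|$. The quantities $k$, $\ell$ and $\nu$ may depend on $n$, and limits are taken as $n\to\infty$. Since these sequences are arbitrary, the statements below are uniform over the corresponding classes of sources. We call Markov sources \emph{weak} if $\kappa\beta\to0$.

\subsubsection{P-values and codes}
A p-value is a function $\pi$ with $\mu\{\pi\le\alpha\}\le\alpha$ for all $\alpha$. If a distribution $Q$ has density $B$ with respect to $\mu$, then
\begin{equation}\label{basic}
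Q\{\pi\le\alpha,\ B\le y\}\le\alpha y .
\end{equation}
The p-value of the $NP$ test is $\pi_{NP}(x)=\mu\{y:\nu(y)\ge\nu(x)\}$. Clearly $\pi_{NP}\le e^{-\Lambda}$.

For a binary prefix code $\phi$ on words of length $n$ let
\[
\tau_\phi(x)=(n-|\phi(x)|)\ln2 .
\]
The test $T_\phi$ of \cite{RM,RA} rejects $H_0$ when $\tau_\phi\ge\ln(1/\alpha)$. By the Kraft inequality, its p-value $\pi_\phi(x)=\mu\{y:\tau_\phi(y)\ge\tau_\phi(x)\}$ is at most $e^{-\tau_\phi(x)}$. The code is universal if $\tau_\phi/n\to D(\nu)$ with probability 1 for every stationary ergodic $\nu$.

\subsubsection{The function $F_d$}
The derivative of (\ref{F}) is $\lambda=2\ell/(d+2\ell)$, which is concave and increasing in $\ell$. It follows that
\begin{equation}\label{Fprop}
\lambda\ell/2\le F_d(\ell)\le\min\{\ell,\ell^2/d\}
\end{equation}
and that $F_d(\theta\ell)\ge\theta^2F_d(\ell)$ for $0\le\theta\le1$. We have $F_d(\ell)\sim\ell$ if $d=o(\ell)$, and $F_d(\ell)\sim\ell^2/d$ if $\ell=o(d)$. Also $F_d(\ell)\ge\ell/(3\sqrt d)$ for $\ell\ge\sqrt d$. Hence $F_d(\ell)\to\infty$ exactly when $\sqrt d=o(\ell)$.

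\section{Asymptotic behaviour of the p-value of an arbitrary test}\label{s3}

The first theorem shows what is lost when the transition probabilities are unknown. The test may depend on $k$ and $\ell$.

\begin{theorem}\label{t1}
Let $\sqrt d=o(\ell)$ and $\kappa^2\ell=o(n)$. For any sequence of p-values $\pi$ there are weak ergodic Markov sources $\nu$ of order $k$ such that $nD(\nu)\sim\ell$, $-\ell^{-1}\ln\pi_{NP}\to1$ in probability, and for every $\eps>0$
\[
\nu\{-\ln\pi\ge(1+\eps)F_d(\ell)\}\to0 .
\]
\end{theorem}

The second theorem shows the additional loss when the memory is unknown. It can affect the first-order term only if $F_d(\ell)=O(\ln k)$. We write $y_+=\max\{y,0\}$.

\begin{theorem}\label{t2}
Let $c>0$, $r\to\infty$ and $n\ge16^r$. For any sequence of p-values $\pi$ there are orders $k\in(r,2r]$ and weak ergodic Markov sources $\nu$ of order $k$ such that $F_d(nD(\nu))\sim c\ln k$, $-\ln\pi_{NP}/(nD(\nu))\to1$ in probability, and for every $\eps>0$
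\[
\nu\big\{-\ln\pi\ge\big((c-1)_++\eps\big)\ln k\big\}\to0 .
\]
\end{theorem}

\section{Uniformly optimal tests for randomness}\label{s4}

We now construct the code. Let $n\ge2$. Consider all $0\le k<n$ with $2^k\le n^2$ and all $1\le j\le(1+\ln n)^2$, and put
\begin{gather*}
\ell_j=\sqrt d\,e^{\sqrt j},\quad \lambda=\frac{2\ell_j}{d+2\ell_j},\quad \gamma=\frac{2\ell_j}n,\\
\eta=\min\Big\{\frac14,\Big(\frac{\kappa\ln n}{\bar N}\Big)^{1/4}\Big\},\quad N=\lceil(1-2\eta)\bar N\rceil .
\end{gather*}
Let $Y_u$ be the sum of the letters that follow the first $\min\{N,N_u\}$ occurrences of the context $u$. Define
\begin{gather*}
G_u=\sqrt{1-\lambda}\,\exp\frac{\lambda Y_u^2}{2N},\quad
K_u=\frac12\int_{-1}^1\prod_{t:u_t=u}(1+bx_t)\,db,\\
U_{k,j}=\prod_u\Big[\Big(1-\frac1{2d}\Big)G_u+\frac1{2d}K_u\Big].
\end{gather*}
The chi-square factor $G_u$ collects many small biases, and the Laplace factor $K_u$ deals with contexts where the bias is large.

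When contexts are rarely repeated we need a second statistic. Let $S_u(t)$ be the sum of the $x_i$ with $k<i\le t$ and $u_i=u$. Put $a_t=S_{u_t}(t-1)$ and
\[
T=\sum_ta_tx_t,\quad V=\sum_ta_t^2,\quad W_{k,j}=e^{\gamma T-\gamma^2V/2}.
\]
Finally, with $\omega_k=1/\log_2(k+2)-1/\log_2(k+3)$, let
\begin{equation}\label{code}
\mathcal E(x)=\sum_{k,j}\frac{\omega_k\,(U_{k,j}+W_{k,j})}{2j(j+1)} .
\end{equation}
This sum can be computed in $O(n\ln^3n)$ arithmetic operations.

\begin{theorem}\label{t3}
There is a prefix code $\phi$ with lengths $|\phi(x)|=\lceil n-\log_2\mathcal E(x)\rceil$, and it has the following properties.

(a) The code is universal, and $\pi_\phi$ satisfies (\ref{old}) with probability 1 for every stationary ergodic source.

(b) Let $\sqrt d=o(\ell)$ and $\ell\le n$. Suppose that either

\quad(i) $\kappa^2d=o(n)$, and $\nu$ are arbitrary stationary sources with $n(h_k(\nu)-h(\nu))=o(F_d(\ell))$; or

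\quad(ii) $\nu$ are weak Markov sources of order $k$.

\noindent Then for any p-values $\pi$, in particular for $\pi_{NP}$, and every $\eps>0$,
\begin{equation}\label{main}
\nu\big\{\pi\le e^{-\ell},\ \tau_\phi<(1-\eps)F_d(\ell)-(1+\eps)\ln\kappa\big\}\to0 .
\end{equation}
\end{theorem}

Since $-\ln\pi_\phi\ge\tau_\phi$, the same bound holds for the p-value of $T_\phi$. The code does not depend on $k$, $\ell$ or $\nu$. Condition (i) covers every stationary Markov source of order $k\le\log_2n-3\log_2\log_2n$. It also covers any fixed stationary source if $\ell$ is proportional to $n$ and $k\to\infty$ slowly, which is the setting of (\ref{old}). Condition (ii) allows memories of order up to $2\log_2n$, for which most contexts never occur.

Theorems \ref{t1} and \ref{t3} determine the efficiency of the best test relative to the $NP$ test. If $\kappa^2d=o(n)$ and $\ell/d\to c\in(0,\infty)$, then the best ratio of exponents that can be guaranteed for Markov sources of order $k$ is
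\[
1-\frac{\ln(1+2c)}{2c}.
\]
The ratio is 1 if $\ell/d\to\infty$ and 0 if $\ell/d\to0$. By Theorem~\ref{t2}, the coefficient of $\ln\kappa$ in (\ref{main}) cannot be lowered. One range remains open: we do not find the exponent for sources that are not weak when $n=O(\kappa^2d)$.

The theorems also correct the sample size suggested by (\ref{old}). For weak sources, a small level $\alpha$ and $y=\ln(\kappa/\alpha)$, the test $T_\phi$ needs about $F_d^{-1}(y)/D(\nu)$ letters. This is about $y/D(\nu)$ when $y\gg2^k$, and about $\sqrt{2^ky}/D(\nu)$ when $y\ll2^k$.

For an illustration, let $k=20$, $\alpha=10^{-10}$, and let each transition probability be $0.501$ or $0.499$, so that $D(\nu)\approx2\cdot10^{-6}$. We keep only leading terms, so the figures are not finite-sample guarantees. The $NP$ test needs about $1.2\cdot10^7$ letters and $T_\phi$ about $2.6\cdot10^9$. The value $nD(\nu)$ exceeds the usual redundancy $2^{k-1}\ln(n/2^k)$ only at about $4\cdot10^{12}$ letters.

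\section{Appendix}

Each source is extended to a two-sided process, and $\cF_t$ is generated by the $x_i$ with $i\le t$. The symbols $O_P$ and $o_P$ refer to orders in probability. To prove a limit relation we may pass to subsequences along which any given ratio converges in $[0,\infty]$.

For a Markov source of order $k$ put
\[
L_u=\sum_{t:u_t=u}\ln(1+b_ux_t),\qquad L=\sum_uL_u .
\]
Then $\Lambda=\ln(d\,\nu(x_1\dots x_k))+L$, and
\begin{equation}\label{mix}
(1-\beta)^k\le d\,\nu(u_t=u\mid\cF_{t-\kappa})\le(1+\beta)^k .
\end{equation}
We use the representation from \cite{Bi}. Each context $u$ has its own \emph{stack} of independent letters with mean $b_u$, the stacks are independent, and a visit to $u$ outputs the next unused letter of its stack. Let $\Xi_u(i)$ be the sum of the first $i$ letters of this stack.

The first lemma uses the splitting device of \cite{Ho}.

\begin{lemma}\label{l1}
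(a) If $y_t$ is $\cF_t$-measurable and $m\ge1$, then
\[
\E\Big(\sum_t\big(y_t-\E[y_t\mid\cF_{t-m}]\big)\Big)^2\le m\sum_t\E y_t^2 .
\]
(b) If $\E[e^{\kappa f(u_t)}\mid\cF_{t-\kappa}]\le1+p$ for all $t$, then $\E\exp\sum_tf(u_t)\le e^{(n-k)p/\kappa}$. In particular, for a Markov source of order $k$, a set $A$ of contexts and $N_A=\sum_{u\in A}N_u$,
\begin{equation}\label{mgf}
\E e^{\theta N_A/\kappa}\le\exp\big((e^\theta-1)(1\pm\beta)^k|A|\bar N/\kappa\big),
\end{equation}
where the sign is that of $\theta$.
\end{lemma}

{\it Proof.} For (a), split the sum into residue classes modulo $m$. Each class consists of martingale differences, and the Cauchy--Schwarz inequality gives the factor $m$. For (b), split modulo $\kappa$, condition successively within each class, and apply H\"older's inequality. The choice $f=\theta1_A/\kappa$ together with (\ref{mix}) gives (\ref{mgf}). \hfill$\square$

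\begin{lemma}\label{l2}
Let $\nu$ be weak Markov sources with $k=o(n)$, and let $\Delta=nD(\nu)$.

(a) We have $\Delta=(1+o(1))\,n\|b\|^2/(2d)$, where $\|b\|^2=\sum_ub_u^2$. Both $L$ and $\Lambda$ are equal to $(1+o(1))\Delta+O_P(\sqrt{\kappa\Delta})+o(1)$.

(b) If $\sqrt d=o(\Delta)$ and $\Delta=o(d)$, then $\E V=O(n^2/d)$ and
\[
T=(1+o_P(1))\frac{n\Delta}d,\qquad V\le(1+o_P(1))\frac{n^2}{2d}.
\]
\end{lemma}

{\it Proof.} (a) Let $y_t=\ln(1+b_{u_t}x_t)$, so that $\E y_t=D(\nu)$. Given $\cF_{t-1}$, the mean of $y_t$ is $(1+o(1))b_{u_t}^2/2$ and its second moment is $O(b_{u_t}^2)$. By (\ref{mix}), $\E[y_t\mid\cF_{t-\kappa}]=(1+o(1))\|b\|^2/(2d)$ and $\Lambda-L=o(1)$. Now apply Lemma~\ref{l1}(a) with $m=\kappa$.

(b) Here $k\to\infty$ and $\Delta\le n\beta^2$ for large $n$. Put $m=k^2+k+1$. The $k$-step transition probabilities between contexts lie in $[1/(2d),2/d]$. So each block of $k$ steps at least halves the total variation distance to stationarity. After $k$ blocks this distance is at most $1/d$, and one more block gives
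\begin{equation}\label{mix2}
|\nu(u_t=u\mid\cF_{t-m})-\nu(u)|\le2/d^2 .
\end{equation}

\emph{Second moments.} Let $\|S(t)\|^2=\sum_uS_u(t)^2$. The variable $S_u(t)$ is a martingale plus $b_u$ times the number of visits to $u$ up to time $t$. The second moments of these martingales sum to at most $n$. By (\ref{mix}), $\E N_u^2\le4\kappa n/d+4n^2/d^2$. Therefore
\[
\E\|S(t)\|^2\le2n+O(\kappa\Delta+n\Delta/d)=O(n).
\]
Put $a_t'=S_{u_t}(t-m)$. By (\ref{mix}), $\E\sum_ta_t'^2=O(n^2/d)$.

The difference $|a_t-a_t'|$ is at most the number of $1\le i<m$ with $u_{t-i}=u_t$. Each such equality requires $k$ successive letters to take values fixed by their past, so it has probability at most $2/d$. Hence
\begin{equation}\label{delay}
\begin{aligned}
\E\sum_t|a_t-a_t'|&\le2nm/d=o(n\Delta/d),\\
\E\sum_t(a_t-a_t')^2&\le2nm^2/d=o(n^2/d).
\end{aligned}
\end{equation}
In particular, $\E V=O(n^2/d)$.

\emph{The statistic $T$.} Note that $n^2/d=o((n\Delta/d)^2)$. We replace $T$ by three successive expressions, each time with an error $o_P(n\Delta/d)$.

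First we pass to $\sum_tb_{u_t}a_t'$. This is allowed by (\ref{delay}), because the martingale $\sum_t(x_t-b_{u_t})a_t$ has second moment at most $\E V$. Next we pass to $\sum_t\E[b_{u_t}a_t'\mid\cF_{t-m}]$. By Lemma~\ref{l1}(a), the error has second moment $O(m\beta^2n^2/d)=o(n^2/d)$. Finally, by (\ref{mix2}), we pass to
\[
\sum_t\sum_u\nu(u)b_uS_u(t-m)=\sum_{i>k}y_i,
\]
where $y_i=(n-m-i+1)_+\,\nu(u_i)b_{u_i}x_i$. The mean absolute error in this step is $O(nd^{-2}\|b\|\sqrt n)=O(n\sqrt\Delta\,d^{-3/2})$.

By (\ref{mix}) and part (a), $\sum_i\E[y_i\mid\cF_{i-\kappa}]=(1+o(1))n\Delta/d$. Also $\kappa\sum_i\E y_i^2=O(\kappa n^2\Delta/d^2)=o((n\Delta/d)^2)$. Lemma~\ref{l1}(a) now gives the claim about $T$.

\emph{The statistic $V$.} For $t\ge k$ we have $\|S(t)\|^2=t-k+2T(t)$, where $T(t)$ is the partial sum of $T$. Separating the martingale part as above and using the Cauchy--Schwarz inequality, we get
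\[
\E|T(t)|\le\sqrt{\E V}\Big(1+\Big(\E\sum_ib_{u_i}^2\Big)^{1/2}\Big)=O(n\sqrt{\Delta/d}),
\]
which is $o(n)$. Together with (\ref{mix}) this gives
\begin{equation}\label{Vc}
\sum_t\E[a_t'^2\mid\cF_{t-m}]\le(1+o_P(1))\,n^2/(2d).
\end{equation}

There are numbers $N_*$ such that $mN_*^2=o(n^2/d)$ and $\max_uN_u\le N_*$ with probability tending to 1. To find them, apply (\ref{mgf}) to single contexts and take a union bound. If $n\ge d^{3/4}$, take $\theta=1$ and $N_*=4\bar N+\kappa^2$. The probability of failure is at most $de^{-\kappa}$, and $mN_*^2=O(k^2n^2/d^2+k^6)$. If $n<d^{3/4}$, take $e^\theta=d^{1/4}$ and $N_*=8\kappa$. The probability of failure is at most $e^2/d$, and $mN_*^2=O(k^4)$, while $n^2/d\ge\beta^{-4}\Delta^2/d$.

Apply Lemma~\ref{l1}(a) to $y_t=\min\{a_t'^2,N_*^2\}$. The resulting bound is $O(mN_*^2n^2/d)=o((n^2/d)^2)$. So (\ref{Vc}) holds for $\sum_ta_t'^2$ as well, and (\ref{delay}) transfers it to $V$. \hfill$\square$

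\medskip
{\it Proof of Theorem 1.} Fix $\eps>0$ and write $F=F_d(\ell)$. It suffices to find Markov sources with $\kappa\beta\le\eps$, $|nD(\nu)/\ell-1|\le\eps$ and $\nu\{-\ln\pi\ge(1+\eps)F\}\to0$. We can then let $\eps$ decrease to 0 slowly. The sources are ergodic because $\beta<1$. The claim about $\pi_{NP}$ follows from Lemma~\ref{l2}(a), the bound $\pi_{NP}\le e^{-\Lambda}$ and (\ref{basic}).

Put $\sigma=\sqrt{2\ell/n}$, so that $\kappa\sigma\to0$. We choose the $b_u$ independently from a prior supported on weak sources, in such a way that $nD(\nu_b)/\ell\to1$ in probability. Let $P$ be the mixture of the stationary sources $\nu_b$, and put
\[
B(x)=\E_b\prod_t(1+b_{u_t}x_t),\qquad Q(x)=2^{-n}B(x).
\]
By (\ref{mix}), $Q/2\le P\le2Q$ for large $n$. We will show that
\begin{equation}\label{Bup}
\ln B\le(1+o_P(1))F
\end{equation}
under $P$, or equivalently under $Q$. Then (\ref{basic}) gives $P\{-\ln\pi\ge(1+\eps)F\}\to0$, and averaging over the prior produces the required sources. There are three cases.

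\emph{Case $\ell/d\to\infty$.} Take $b_u=\sigma$ for all $u$. Then $\ln B=L$ and $F\sim\ell$, so (\ref{Bup}) follows from Lemma~\ref{l2}(a).

\emph{Case $\ell/d\to0$.} Take $b_u=\pm\sigma$ with equal probabilities. Under $Q$, the conditional mean of $x_t$ given the past is the posterior mean $\hat b_t=\sigma\tanh(a_t\operatorname{artanh}\sigma)$. Thus $|\hat b_t|\le(1+o(1))\sigma^2|a_t|$. Since $\ln(1+y)\le y-y^2/2+y^3/3$,
\begin{align*}
\ln B&=\sum_t\ln(1+\hat b_tx_t)\\
&\le\sum_t\hat b_t(x_t-\hat b_t)+\Big(\frac12+\frac\sigma3\Big)\sum_t\hat b_t^2 .
\end{align*}
Lemma~\ref{l2}(b) holds for every sequence of choices of the signs, and hence uniformly in them. The first sum on the right is therefore a $Q$-martingale with second moment $O(\sigma^4n^2/d)=O(F)$. The second term is at most $(1+o_P(1))\sigma^4n^2/(4d)$, and $\sigma^4n^2/(4d)=\ell^2/d\sim F$. This proves (\ref{Bup}).

\emph{Case $\ell/d\to c\in(0,\infty)$.} Now $d\to\infty$, $\bar N/\kappa^2\to\infty$ and $s=\sigma^2\bar N\to2c$. Let $b_u=\tanh\theta_u$, where $\theta_u$ is normal $\mathcal N(0,\sigma^2)$ conditioned on $|\theta_u|\le M\sigma$, and $M=(\kappa\sigma)^{-1/4}\to\infty$. These sources are weak. Lemma~\ref{l2}(a) and Chebyshev's inequality give $nD(\nu_b)/\ell\to1$ in probability.

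We have $1+x\tanh\theta=e^{\theta x}/\cosh\theta$ for $x=\pm1$, and $\ln\cosh\theta\ge\theta^2/2-\theta^4/12$. Since $n(M\sigma)^4=o(d)$, Gaussian integration gives
\[
\ln B\le o(d)+\frac12\sum_u\Big[\frac{\sigma^2S_u(n)^2}{1+\sigma^2N_u}-\ln(1+\sigma^2N_u)\Big].
\]
Fix a small $\delta>0$. By (\ref{mgf}) with $\theta=\pm\delta$, all contexts satisfy $|N_u-\bar N|\le2\delta\bar N$, except with probability at most $2de^{-\delta^2\bar N/\kappa}\to0$. On this event
\[
S_u(n)^2\le\max\{\Xi_u(i)^2:|i-\bar N|\le2\delta\bar N\}.
\]
These maxima are independent and identically distributed. Note that $\E\,\Xi_u(i)^2\le i+i^2\sigma^2$. Doob's inequality, applied to $\Xi_u(i)-ib_u$, shows that the maxima have mean at most $(1+s+O(\sqrt\delta))\bar N$ and second moment $O(\bar N^2)$. By Chebyshev's inequality,
\[
\ln B\le\frac d2\big(s-\ln(1+s)+O(\sqrt\delta)+o_P(1)\big).
\]
Since $\delta$ is arbitrary and $\frac d2(s-\ln(1+s))\sim F$, we obtain (\ref{Bup}). \hfill$\square$

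\medskip
{\it Proof of Theorem 2.} Let $g=\lceil\ln r\rceil$, and let $\mathcal K$ be the set of multiples of $g$ in $(r,2r]$. Then $|\mathcal K|=r^{1-o(1)}$. For $k\in\mathcal K$ put
\[
\ell^{(k)}=\sqrt{c\,2^k\ln r},\qquad\sigma_k=\sqrt{2\ell^{(k)}/n},\qquad\sigma=\max_k\sigma_k .
\]
The assumption $n\ge16^r$ gives $r\sigma\to0$ and $nr\sigma^3\to0$. Let $B_k$ and $Q_k$ correspond to the prior $b_u=\pm\sigma_k$ on sources of order $k$. The second case above shows that $\ln B_k\le(c+o_P(1))\ln r$ under $Q_k$, uniformly in $k\in\mathcal K$.

We claim that $\E_\mu B_kB_{k'}\le4$ for distinct $k,k'\in\mathcal K$ and large $n$. Let $k'<k$. Fix $b$ and $b'$, and regard $b'$ as a function of contexts of length $k$. The factors of $B_{k'}$ with $t\le k$ contribute at most $1+o(1)$. For $t>k$ use
\[
(1+bx)(1+b'x)=(1+bb')(1+b''x),\quad b''=\frac{b+b'}{1+bb'} .
\]
Here $|b''|\le3\sigma$, and by (\ref{mix}) the uniform initial distribution is at most twice the stationary one of $\nu_{b''}$. So the $\mu$-mean of the product of the two likelihood ratios is at most $(2+o(1))\,\E_{\nu_{b''}}\exp\sum_tf(u_t)$, where $f(u)=b_ub'_u$.

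By (\ref{mix}), Lemma~\ref{l1}(b) applies with $p=\kappa d^{-1}\sum_uf(u)+O(\kappa^2\sigma^3)$. Thus the mean is at most $3\exp(\bar N\sum_ub_ub'_u)$. Averaging over the signs of $b$ gives
\[
\E_\mu B_kB_{k'}\le3\cosh^d(\bar N\sigma_k\sigma_{k'})\le3\exp\big(2c\,2^{-g/2}\ln r\big).
\]
The right side tends to 3, and the claim follows.

Let $\bar B$ and $\bar Q$ be the averages of $B_k$ and $Q_k$ over $\mathcal K$. By the claim, $\bar B-B_k/|\mathcal K|$ has $Q_k$-mean at most 4. Hence $\ln\bar B\le((c-1)_++o_P(1))\ln r$ under every $Q_k$, uniformly in $k$, and therefore under $\bar Q$. Apply (\ref{basic}) to $\bar Q$, pass to the stationary mixtures, and select $k$ and $b$ by averaging, as in the previous proof. We have $\ln k\sim\ln r$, and Lemma~\ref{l2}(a) gives the remaining assertions. \hfill$\square$

\medskip
{\it Proof of Theorem 3.} \emph{Existence of the code.} For $x=\pm1$ we have $e^{\theta x-\theta^2/2}\le1+x\tanh\theta$. Also, $G_u$ is the mean of $\exp(\theta Y_u-N\theta^2/2)$ over $\theta\sim\mathcal N(0,\lambda/((1-\lambda)N))$. Therefore each of $U_{k,j}$ and $W_{k,j}$ is at most an average of products $\prod_t(1+c_tx_t)$, where $c_t\in[-1,1]$ is determined by $x_1\dots x_{t-1}$. Every such product has $\mu$-mean 1, and the weights in (\ref{code}) sum to at most 1. So $\E_\mu\mathcal E\le1$, the Kraft inequality holds, and $\tau_\phi\ge\ln\mathcal E-\ln2$.

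\emph{Part (a).} If $i$ of the $N_u$ letters following $u$ equal 1, then $K_u=2^{N_u}/((N_u+1)\binom{N_u}i)$. Hence, for every value of $b_u$,
\begin{equation}\label{Lap}
K_u\ge e^{L_u}/(n+1).
\end{equation}
Fix $k$ and take $b_u=\E_\nu[x_t\mid u_t=u]$. Then $\tau_\phi\ge L-O(\ln n)$, and $L/n\to\ln2-h_k(\nu)$ with probability 1 by the ergodic theorem. Letting $k\to\infty$ gives $\liminf\tau_\phi/n\ge D(\nu)$.

On the other hand, $\Lambda/n\to D(\nu)$ with probability 1 by the Shannon--McMillan--Breiman theorem \cite{CT}. By (\ref{basic}), the event $\{-\ln\pi_\phi\ge\Lambda_0+2\eps n,\ \Lambda\le\Lambda_0+\eps n\}$, where $\Lambda_0=nD(\nu)$, has probability at most $e^{-\eps n}$. The Borel--Cantelli lemma gives $\limsup(-\ln\pi_\phi)/n\le D(\nu)$. Since $\tau_\phi\le-\ln\pi_\phi$, part (a) follows.

\emph{Part (b): preliminary reductions.} Write $F=F_d(\ell)$. By (\ref{basic}), $\nu\{\pi\le e^{-\ell},\Lambda<\ell-\sqrt\ell\}\to0$. Replacing $\ell$ by $(1+o(1))\ell$ changes $F$ by a factor $1+o(1)$. So we may replace the event $\pi\le e^{-\ell}$ in (\ref{main}) by $\Lambda\ge\ell$.

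Take $j=\lfloor\ln^2(\ell/\sqrt d)\rfloor$. Then $\ell_j\le\ell$, $\ell_j\sim\ell$ and $\ln j=o(F)$. Also $\ln(1/\omega_k)\le(1+\eps)\ln\kappa+O(1)$. Consequently
\begin{multline}\label{red}
\tau_\phi\ge\ln\max\{U_{k,j},W_{k,j}\}\\-(1+\eps)\ln\kappa-o(F).
\end{multline}

\emph{Condition (i).} We will prove that for Markov sources of order $k$ and every $\eps>0$ there is $c'>0$ such that, for large $n$,
\begin{equation}\label{expo}
\nu\{\Lambda\ge\ell,\ \ln U_{k,j}<(1-\eps)F\}\le e^{-c'F}.
\end{equation}

Let us first see that this suffices. For a general $\nu$, let $\nu'$ be the Markov source of order $k$ with the same distribution of $(k+1)$-words, and let $\Lambda'=\ln(2^n\nu'(x))$. Put $R=n(h_k(\nu)-h(\nu))$. Then $\E_\nu(\Lambda-\Lambda')=\sum_{i=k}^{n-1}(h_k-h_i)\le R$ and $\E_\nu e^{\Lambda'-\Lambda}\le1$. It follows that $\E_\nu(\Lambda-\Lambda')_+\le R+1$.

Put $\rho=\sqrt{(R+1)F}$, so that $\rho=o(F)$ and $\nu\{\Lambda-\Lambda'>\rho\}\to0$. Outside this event $\nu(x)\le e^\rho\nu'(x)$, and $\Lambda\ge\ell$ implies $\Lambda'\ge\ell-\rho$. Now (\ref{expo}) and (\ref{red}), applied to $\nu'$ and $\ell-\rho$, give (\ref{main}).

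We turn to (\ref{expo}), with a small fixed $\eps$. The condition $\kappa^2d=o(n)$ implies $\kappa\ln n/\bar N\to0$. So for large $n$ we have $\eta^4=\kappa\ln n/\bar N$, $N\le\bar N$ and $d\le n$. Put $H=\eta^{-1}\ln n\ge4\ln n$.

Call a context \emph{light} if $\bar Nb_u^2\le32H$, and \emph{heavy} otherwise. Light contexts have $b_u^2\le32\eta^3\to0$. Write $\sum'$ for a sum over light contexts, and let
\[
\ell_0=\frac{\bar N}2{\sum}'b_u^2,\qquad I=\{u:|N_u-\bar N|>2\eta\bar N\}.
\]
We work on the event $\Lambda\ge\ell$. By (\ref{Fprop}), each event discarded in Steps 1--4 has probability $O(e^{-c'F})$ for some $c'>0$ that depends only on $\eps$.

\emph{Step 1: few contexts have an atypical number of visits.} Let $X_\pm=\sum_u(\pm(N_u-\bar N)-\eta\bar N)_+$. This is the maximum over sets $A$ of $\pm(N_A-|A|\bar N)-\eta|A|\bar N$. Bound the maximum of the exponentials by their sum, and use (\ref{mgf}) for $\mu$ with $\theta=\pm\eta$. This gives
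\[
\E_\nu e^{\eta X_\pm/\kappa-\Lambda}\le\E_\mu e^{\eta X_\pm/\kappa}\le\big(1+e^{-\eta^2\bar N/(4\kappa)}\big)^d\le2 .
\]
So $X_\pm\le\kappa(\Lambda+\ell)/\eta\le2\kappa\Lambda/\eta$, except with probability $4e^{-\ell}$. For $u\in I$ we have $N_u+\bar N\le(4/\eta)(|N_u-\bar N|-\eta\bar N)$. Therefore
\begin{equation}\label{irr}
H\sum_{u\in I}\Big(1+\frac{N_u}{\bar N}\Big)\le16\eta\Lambda=o(\Lambda).
\end{equation}

\emph{Step 2: the likelihood of the light contexts.} If a letter $\xi$ has mean $b$, Taylor's formula gives
\[
\E(1+b\xi)^\eps\le1+\frac{\eps(1+\eps)b^2}{2(1-|b|)} .
\]
Apply Markov's inequality to the corresponding supermartingale. Except with probability $e^{-\eps^2\ell}$, we get $\sum'L_u\le(1+\eps+o(1))\sum'N_ub_u^2/2+\eps\ell$. Treating the contexts in $I$ by (\ref{irr}), we obtain
\begin{equation}\label{Llight}
{\sum}'L_u\le(1+2\eps)\ell_0+\eps\ell+o(\Lambda).
\end{equation}

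\emph{Step 3: the chi-square sum of the light contexts.} Put $Z_u=\Xi_u(N)-Nb_u$ and
\[
q_u=\frac{\Xi_u(N)^2}{2N}=\frac{Nb_u^2}2+b_uZ_u+\frac{Z_u^2}{2N}.
\]
The $Z_u$ are independent. Hoeffding's bound $\E e^{\theta Z_u}\le e^{N\theta^2/2}$ \cite{Ho} implies $\E Z_u^4\le16N^2$ and $\E e^{Z_u^2/(4N)}\le\sqrt2$. It also gives $\sum'b_uZ_u\ge-\eps(\ell+\ell_0)$, except with probability $e^{-\eps^2\ell}$.

The variables $Z_u^2/(2N)$ are nonnegative, with mean $(1-b_u^2)/2$ and second moment at most 4. The inequality $e^{-y}\le1-y+y^2/2$, $y\ge0$, shows that their sum falls below its mean by $\eps\ell$ with probability at most $e^{-\eps^2\ell^2/(8d)}$. Outside these two events,
\[
{\sum}'(q_u-1/2)\ge(1-2\eps)\ell_0-2\eps\ell .
\]

For light $u$ we have $q_u\le32H+Z_u^2/N$, and hence
\[
\E e^{(q_u-40H)_+/4}\le1+\sqrt2\,e^{-2H}\le1+1/d .
\]
So $\sum'(q_u-40H)_+\le\eps\ell$, except with probability $e^{1-\eps\ell/4}$. If $u\notin I$, then $N_u\ge N$ and $Y_u=\Xi_u(N)$. The light contexts in $I$ contribute at most $40H|I|+\eps\ell$ to $\sum'q_u$. By (\ref{irr}),
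\begin{equation}\label{Ylight}
{\sum}'\Big(\frac{Y_u^2}{2N}-\frac12\Big)\ge(1-2\eps)\ell_0-3\eps\ell-o(\Lambda).
\end{equation}

\emph{Step 4: the heavy contexts.} Let $L_u(i)$ be the sum of $\ln(1+b_u\xi)$ over the first $i$ letters $\xi$ of the stack of $u$. Let $J$ be the set of heavy $u$ with $L_u(i)<H$ for some $\bar N/2\le i\le n$. We have $\E(1+b_u\xi)^{-1/2}\le1-b_u^2/8$. So a heavy context lies in $J$ with probability at most
\[
ne^{H/2-2H}\le e^{-H}/d,
\]
independently of the others. Hence $\E e^{H|J|}\le e$, and $H|J|\le\eps\ell$ except with probability $e^{1-\eps\ell}$.

Let $\Gamma$ be the set of heavy contexts with $L_u\ge H$, and let $L_\Gamma=\sum_{u\in\Gamma}L_u$. Every other heavy context lies in $I\cup J$.

\emph{Step 5: combining the estimates.} We have
\[
\Lambda\le k\ln2+{\sum}'L_u+L_\Gamma+H|I\cup J| .
\]
By (\ref{irr}), (\ref{Llight}), Step 4 and $k=o(\ell)$, the right side is at most $(1+2\eps)\ell_0+L_\Gamma+3\eps\Lambda$. Thus $\ell_0+L_\Gamma\ge(1-5\eps)\Lambda$.

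Put $\psi=(\lambda+\ln(1-\lambda))/2\le0$. For $u\in\Gamma$, (\ref{Lap}) gives
\[
\ln\frac{K_u}{2d}\ge L_u-3\ln n\ge\psi+\lambda(1-3\eta)L_u .
\]
For all other $u$ we use $\ln G_u=\psi+\lambda(Y_u^2/(2N)-1/2)$, which is at least $\psi-\lambda/2$. Note also that $(1-1/(2d))^d\ge1/2$ and $|I\cup J|=o(\Lambda)$. By (\ref{Ylight}),
\begin{align*}
\ln(2U_{k,j})&\ge d\psi+\lambda\big[(1-2\eps)(\ell_0+L_\Gamma)-3\eps\ell-o(\Lambda)\big]\\
&\ge d\psi+\lambda(1-11\eps)\ell_j .
\end{align*}
Finally, $d\psi+\lambda\ell_j=F_d(\ell_j)$, and $\lambda\ell_j\le2F_d(\ell_j)$ by (\ref{Fprop}). Therefore $\ln(2U_{k,j})\ge(1-22\eps)F_d(\ell_j)$. Since $\eps$ is arbitrary and $F_d(\ell_j)\sim F\to\infty$, this proves (\ref{expo}).

\emph{Condition (ii).} Along subsequences with $\kappa^2d=o(n)$, condition (i) holds. So we may assume that $n=O(\kappa^2d)$. Then $\Delta=nD(\nu)\le n\beta^2=o(d)$.

If $\Delta/\ell$ tends to a limit less than 1, then $\nu\{\Lambda\ge\ell\}\to0$ by Lemma~\ref{l2}(a), because $\kappa=o(\ell)$. Otherwise $\Delta\ge(1-o(1))\ell$, and Lemma~\ref{l2}(b) applies. Choose $j$ as in (\ref{red}), with $\Delta$ in place of $\ell$. Then $\gamma\sim2\Delta/n$, and
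\[
\ln W_{k,j}=\gamma T-\frac{\gamma^2V}2\ge(1-o_P(1))\frac{\Delta^2}d .
\]
Since $\Delta^2/d\sim F_d(\Delta)\ge(1-o(1))F$, inequality (\ref{red}), with $\Delta$ in place of $\ell$, gives (\ref{main}). \hfill$\square$

\end{document}
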